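# Exact SWAP Tests of Fractional Order

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized SWAP test turns $k$ copies of a quantum state $\rho$ into a sign whose mean is exactly $\operatorname{tr}(\rho^k)$. We ask whether such a test exists for a real order $\alpha\ge1$ when the number of copies may be random. We show that one exists, with an expected number of copies bounded independently of the dimension, if and only if
$$\alpha\in\{1,2\}\cup[3,\infty).$$
For these orders, our test uses $\alpha+O(1)$ copies on average and consists of controlled partial swaps on two registers. For the remaining orders, the optimal bounded unbiased estimator of $\operatorname{tr}(\rho^\alpha)$ in dimension $d$ uses $\widetilde\Theta(d^{3-\alpha})$ copies on average. The threshold drops from $3$ to $2$ for classical distributions and for the two-state traces $\operatorname{tr}(\rho^\alpha\sigma^\beta)$. As a by-product, $\operatorname{tr}(O\rho^\alpha)$ can be estimated from $\mathsf n$ copies with mean squared error $O(\alpha/\mathsf n)$, for all $\alpha\ge3$, all $\mathsf n$ and all observables with $\|O\|\le1$.

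## 1 Introduction

**Integer orders.** Let $\rho$ be an unknown state of dimension $d$, and write $\mathrm F_\alpha(\rho)=\operatorname{tr}(\rho^\alpha)$. For an integer $k$, the generalized SWAP test [BCWdW01, EAO+02] takes $k$ copies of $\rho$ and returns a sign $X$ with mean $\mathrm F_k(\rho)$. If one copy is kept, its unnormalized state on the event $X=\pm1$ is $(\rho\pm\rho^k)/2$. This is the basis of virtual distillation [HMO+21]. The test has no error parameter, and the number of copies does not depend on $d$.

**Fractional orders.** Wang [Wan26a] extended this test approximately to real $\alpha\ge2$. His "baby estimator" returns a rescaled sign whose mean is within $\delta$ of $\mathrm F_\alpha(\rho)$, using $\lfloor\alpha\rfloor+\widetilde O(\delta^{-1-2/(\lfloor\alpha\rfloor-1)})$ copies. Averaging it gives the optimal mean squared error (MSE) $\alpha/\mathsf n$ for $\alpha\lesssim\mathsf n\lesssim\alpha^{3-o(1)}$. Beyond that range, the cost of reducing $\delta$ dominates his bound. This leads to the following question.

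$$\textit{Is there an exact SWAP test of non-integer order?}\tag{$*$}$$

A fixed number of copies cannot suffice, since the outcome probabilities would be polynomials in $\rho$. We therefore let the number of copies be random and count its expectation.

**Our contributions.** We answer Question $(*)$ for every order.

**Theorem 1.1** (Informal). *An exact SWAP test of order $\alpha\ge1$ with dimension-independent expected cost exists if and only if $\alpha\in\{1,2\}\cup[3,\infty)$. Its optimal cost is then $\Theta(\alpha)$.*

Thus there is a test of order $3.5$, but none of order $2.5$. Sample complexity does not detect this threshold: estimating $\mathrm F_\alpha(\rho)$ to error $\varepsilon$ takes $\widetilde\Theta(1/\varepsilon^2)$ copies for every fixed $\alpha>2$ [CW25]. The obstruction is also a quantum one, since an exact coin of order $2.5$ exists for classical distributions.

### 1.1 Main results

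A *sequential algorithm* requests copies of $\rho$ one at a time. It may keep any quantum memory and may use measurements to decide when to stop. It stops almost surely, after $N$ copies, and outputs a real number $X$. Its *cost* is $\sup_\rho\mathbb E[N]$. The algorithm may depend on $\alpha$ and $d$.

- A *SWAP test of order $\alpha$* outputs $X\in\{\pm1\}$ and a register whose unnormalized state on the event $X=\pm1$ is exactly $(\rho\pm\rho^\alpha)/2$.
- For $r\in(1,\infty]$, an *$(r,B)$-estimator* of a functional $F$ satisfies $\mathbb E[X]=F(\rho)$ and $\|X\|_r\le B$ for every $\rho$. Here $\|X\|_r=(\mathbb E|X|^r)^{1/r}$.

We write $r'=r/(r-1)$, with $r'=1$ for $r=\infty$. A family of estimators, one for each dimension, is *dimension-free* if both $B$ and the cost are bounded independently of the dimension. An estimator with $r=\infty$ is called a *bounded unbiased estimator*.

**Theorem 1.2** (Exact SWAP tests). *For real $\alpha\ge1$, the following are equivalent.*

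1. *$\alpha\in\{1,2\}\cup[3,\infty)$.*
2. *There are SWAP tests of order $\alpha$ in all dimensions, with cost bounded independently of $d$.*
3. *$\mathrm F_\alpha(\rho)$ has dimension-free bounded unbiased estimators.*

*If these hold and $\alpha>1$, the least cost of a test lies between $\alpha/2$ and $\alpha+C$ for every $d\ge2$, where $C$ is an absolute constant.*

Below the threshold, we determine the dependence on the dimension up to logarithms.

**Theorem 1.3** (Cost in dimension $d$). *Fix a non-integer $\alpha>1$ and $r\in(1,\infty]$, and put $\kappa=(\alpha-1)r'$. Fix a sufficiently large constant $B$. The least cost $L(d)$ of an $(r,B)$-estimator of $\mathrm F_\alpha(\rho)$ is $O(1)$ if $\kappa>2$. If $\kappa<2$, then as $d\to\infty$,*
$$\frac{d^{2-\kappa}}{\log^4 d}\lesssim L(d)\lesssim d^{2-\kappa}.$$

The threshold is therefore $\alpha=3-2/r$. Bounded unbiased estimators cost $\widetilde\Theta(d^{3-\alpha})$ for non-integer $\alpha\in(1,3)$. Unbiased estimators of bounded variance cost $\widetilde\Theta(d^{4-2\alpha})$ for $\alpha\in(1,2)$.

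**Theorem 1.4** (Classical distributions and two states). *Let $\alpha,\beta\ge1$.*

*(a) Given samples from a distribution $P$ on $S$ symbols, $\mathrm F_\alpha(P)=\sum_ip_i^\alpha$ has dimension-free bounded unbiased estimators if and only if $\alpha\in\{1\}\cup[2,\infty)$. For fixed $\alpha\in(1,2)$ and $B\ge1$, the least cost is $\Omega(S^{2-\alpha}/\log S)$ and $O(S^{2-\alpha})$.*

*(b) Given copies of $\rho$ and $\sigma$, the trace $\operatorname{tr}(\rho^\alpha\sigma^\beta)$ has dimension-free bounded unbiased estimators if and only if $\alpha,\beta\in\{1\}\cup[2,\infty)$.*

### 1.2 Techniques

#### 1.2.1 The construction of the test

**Step 1: Exact exponentials.** We keep a control qubit and one copy of $\rho$, the *probe*. A Poisson number of controlled partial swaps with fresh copies multiplies the off-diagonal block of their joint state by exactly $e^{-z(I-\rho)}$. This works for every $z$ with $\operatorname{Re}z>0$, and takes $|z|^2/\operatorname{Re}z$ copies on average.

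**Step 2: A convex decomposition.** We write $x^{\alpha-1}$ as an average of such exponentials times integer powers of $x$. The weights must form a probability distribution, because the test has to return $+1$ with certainty on pure states. Frequencies of order $t$ receive weight about $t^{-(\alpha-1)}$ and cost $t^2$ copies. The total cost converges when $\alpha>3$.

**Step 3: Small eigenvalues.** For $\alpha<3$, we treat eigenvalues below $1/d$ differently. We convert copies of $\rho$ into a Gaussian observation of a square root of $\rho$, and then cancel the noise exactly. This resolves eigenvalues of size $x$ with $d/x$ copies instead of $1/x^2$.

**Comparison with prior approaches.** The construction in [Wan26a] uses singular value transformation and the samplizer, and both steps introduce bias. We use neither. Partial swaps with fresh copies come from [LMR14], and were combined with Fourier series for entropy estimation in [WZW23]. Randomization was used to remove the discretization error of Hamiltonian simulation in [GD24], and to reduce that of density matrix exponentiation in [WKHY25]. Step 1 is in the same spirit. The main new ingredient of the test is Step 2, which refines Pólya's criterion for characteristic functions [Pol49].

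#### 1.2.2 Lower bounds

Stopping an exact test of cost $L$ after $n$ copies changes its mean by $O(L/n)$. We construct two ensembles that look alike on $n\asymp d^2/\log^4d$ copies, although their mean values of $\mathrm F_\alpha$ differ by order $d^{1-\alpha}$. This forces $L\gtrsim nd^{1-\alpha}$.

**Comparison with prior approaches.** Moment matching with Poissonization is standard for distributions [JVHW15, WY16]. That it hides a quantum spectrum up to nearly $d^2$ copies was shown in [FOW26, Wan26b], and we claim no novelty for that phenomenon. We give a direct proof because we need the trace distance to be an arbitrary inverse power of $d$.

### 1.3 Related work

Approximate estimation of $\mathrm F_\alpha(\rho)$ for non-integer $\alpha$ is studied in [LW25, CW25, Wan26a, Wan26b, CW26]. Ye, Liu and Deng [YLD25] show that a bounded number of jointly measured copies limits the accuracy attainable independently of the dimension.

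Exact simulation from a random number of samples is the subject of Bernoulli factories [KO94, NP05], including quantum versions [DJR15]. Our classical upper bound is an application of the factory for powers in [Men19]. The randomization over scales in Section 4.3 is the debiasing method of [RG15]. To our knowledge, Question $(*)$ has not been considered before.

### 1.4 Discussion

For an integer order, exactness comes from the fact that $\operatorname{tr}(\rho^k)$ is a polynomial. Theorem 1.2 shows that this matters only below order $3$. Our results leave three questions open.

1. Can the factor $\log^4d$ in Theorem 1.3 be closed? We also leave the boundary $\kappa=2$ open. For $r=2$ and $r=\infty$ it occurs at an integer order, so nothing is missing in those cases.
2. The upper bound in Theorem 1.3 gives a sign with mean $\mathrm F_\alpha(\rho)/B$. Does a full SWAP test of cost $\widetilde O(d^{3-\alpha})$ exist for $\alpha<3$?
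3. What is the optimal leading constant between $\alpha/2$ and $\alpha+C$?

## 2 Overview

The main results follow from the bounds in Sections 4 and 5.

- **Theorem 1.2.** Theorem 4.1 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. Theorem 5.1 with $r=\infty$ gives $3\Rightarrow1$. The bound $\alpha/2$ is Proposition 5.4.
- **Theorem 1.3.** Combine Theorems 4.5 and 5.1.
- **Theorem 1.4(a).** Combine Proposition 4.8 with the second part of Theorem 5.1.
- **Theorem 1.4(b).** Sufficiency is Proposition 4.9. For necessity, suppose by symmetry that $\alpha\in(1,2)$. Run an $(\infty,B)$-estimator with $\sigma=|i\rangle\langle i|$ for a uniformly random basis vector $|i\rangle$, and multiply its output by $d$. This is an $(\infty,Bd)$-estimator of $\mathrm F_\alpha(\rho)$. By Theorem 5.1, its cost is $\Omega(d^{2-\alpha}/\log^4d)$, which is unbounded.

### 2.1 Sample complexity

**Corollary 2.1.** *Let $\alpha\ge3$, and let $O$ be Hermitian with $\|O\|\le1$. For every $\mathsf n\ge1$, some estimator that never uses more than $\mathsf n$ copies estimates $\operatorname{tr}(O\rho^\alpha)$ with MSE $O(\alpha/\mathsf n)$. The implied constant is absolute.*

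*Proof.* Run the test, measure $O$ on its register, and multiply the outcome by $X$. The result lies in $[-1,1]$ and has mean $\operatorname{tr}(O\rho^\alpha)$. Put $L=\alpha+C$ and $m=\lfloor\mathsf n/(2L)\rfloor$. If $m=0$, output $0$.

Otherwise average $m$ runs. A run that would need more than $L\sqrt m$ copies is aborted and counted as $0$. By Markov's inequality, the bias is at most $m^{-1/2}$. By the Chernoff bound, the runs need more than $2mL$ copies in total with probability at most $e^{-\sqrt m/3}$, and in that case we output $0$. The MSE is at most $2/m+e^{-\sqrt m/3}=O(1/m)$. ∎

For $O=I$, $\alpha\ge4$ and $\mathsf n\ge\alpha$, this matches the lower bound of [Wan26a, Theorem 5.1]. In particular, the restriction $\mathsf n\lesssim\alpha^{3-o(1)}$ in that paper can be removed.

### 2.2 Time efficiency

The test holds two $d$-dimensional registers and $O(1)$ further qubits, as in the qubit-efficient integer-order tests of [YS21]. To implement a controlled partial swap, write the eigenvalue of SWAP into an ancilla, apply a controlled phase, and uncompute the ancilla. With arbitrary two-qubit gates, the expected gate count is $O(\alpha\log d)$. The classical random choices depend only on $\alpha$, and we do not count the work of sampling them.

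## 3 Preliminaries

The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute in Sections 4.1 and 4.2. Elsewhere they may depend on $\alpha$, $\beta$ and $r$, but never on the dimension. A standard complex Gaussian matrix has independent circular Gaussian entries with $\mathbb E|G_{ij}|^2=1$.

For a positive semidefinite matrix $A$, define the *Poissonized state*
$$\mathcal P(A)=e^{-\operatorname{tr}A}\bigoplus_{n\ge0}\frac{A^{\otimes n}}{n!}.$$
It consists of $\mathrm{Poisson}(\operatorname{tr}A)$ copies of $A/\operatorname{tr}A$.

**Fact 3.1** (Splitting). *A channel independent of $A_1$ and $A_2$ maps $\mathcal P(A_1)\otimes\mathcal P(A_2)$ to $\mathcal P(A_1\oplus A_2)$.*

The channel interleaves the two lists of registers uniformly at random. The claim follows by expanding $(A_1\oplus A_2)^{\otimes n}$.

**Fact 3.2** (Random purification, [TWZ25, GML25]). *For all $n$ and $d$, a channel maps $\rho^{\otimes n}$ to $\mathbb E_U\big[|\Psi_U\rangle\langle\Psi_U|^{\otimes n}\big]$ for every $d$-dimensional state $\rho$. Here $U$ is a Haar-random unitary, and $\Psi_U=\sqrt\rho\,U$ is viewed as a unit vector in $\mathbb C^{d\times d}$.*

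## 4 Upper Bounds

We first construct the test.

**Theorem 4.1.** *For $\alpha\in\{1,2\}\cup[3,\infty)$, there is a SWAP test of order $\alpha$ with cost at most $\alpha+C$ in every dimension.*

### 4.1 Controlled partial swaps

For $w\in\mathbb C$ with $|1-2w|=1$, the *partial swap*
$$V_w=(1-w)I+w\,\mathrm{SWAP}$$
is unitary, since its eigenvalues are $1$ and $1-2w$.

Consider a control qubit and a probe register. Let $\Lambda$ be the $|1\rangle\langle0|$ block of their joint state. In one *step*, we take a fresh copy of $\rho$, apply controlled-$V_w$ to the probe and that copy, and discard the copy. The identity $\operatorname{tr}_2[\mathrm{SWAP}(\Lambda\otimes\rho)]=\rho\Lambda$ shows that a step acts by
$$\Lambda\mapsto\big(I-w(I-\rho)\big)\Lambda.\tag{1}$$

Call $g\colon[0,1]\to\mathbb C$ a *symbol of cost $L$* if some random sequence of steps and phase gates on the control acts on average by $\Lambda\mapsto g(\rho)\Lambda$. The sequence must be chosen independently of $\rho$ and $d$, with at most $L$ steps in expectation.

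The function $x$ is a symbol of cost $1$, and constants of modulus at most $1$ are symbols of cost $0$. Products of symbols are symbols, and their costs add. Mixtures of symbols are symbols, and their costs average.

**Lemma 4.2.**

*(a) If $\operatorname{Re}z>0$, then $e^{-z(1-x)}$ is a symbol of cost $|z|^2/\operatorname{Re}z$.*

*(b) Start with the control in $|+\rangle$ and the probe in a state $\sigma$. Apply a symbol $g$, and measure the control in the basis $|\pm\rangle$. The resulting sign has mean $\operatorname{Re}\operatorname{tr}(g(\rho)\sigma)$. If $\sigma=\rho$ and $g$ is real, the unnormalized state of the probe is $(\rho\pm g(\rho)\rho)/2$.*

*Proof.* (a) Put $\lambda=|z|^2/\operatorname{Re}z$ and $w=z/\lambda$. Then $|w|^2=\operatorname{Re}w$, so $|1-2w|=1$. Perform $M\sim\mathrm{Poisson}(\lambda)$ steps. By (1), the symbol is $\mathbb E(1-w(1-x))^M=e^{-z(1-x)}$.

(b) The block $\Lambda$ ends as $g(\rho)\sigma/2$, which gives the mean. If $\sigma=\rho$, both diagonal blocks remain $\rho/2$, because $V_w$ commutes with $\rho\otimes\rho$. This gives the state of the probe. ∎

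### 4.2 The exact test

**Proposition 4.3.** *For $\gamma\in\{0,1\}\cup[2,\infty)$, the function $x^\gamma$ is a symbol of cost at most $\gamma+C$.*

Theorem 4.1 follows from Lemma 4.2(b) with $\sigma=\rho$ and $g(x)=x^{\alpha-1}$. The proposition rests on the following decomposition.

**Lemma 4.4** (Convex decomposition). *For $\gamma\in(2,3)$, there are nonnegative numbers $(a_j)_{j\ge0}$ and $(b_k)_{k\ge1}$ with*
$$\sum_ja_j+\sum_kb_k=1,\qquad\sum_jj^2a_j+\sum_kkb_k\le C,$$
*such that, for all $x\in[0,1]$,*
$$x^\gamma=e^{-(1-x)/2}\Big(\sum_ja_j\cos\big(\pi j(1-x)\big)+\sum_kb_kx^k\Big).\tag{2}$$

*Proof of Proposition 4.3.* Integer powers are products of the symbol $x$, so it suffices to treat $\gamma\in(2,3)$. With probability $a_j$, use Lemma 4.2(a) with $z=\frac12\pm i\pi j$ and a uniformly random sign. With probability $b_k$, use it with $z=\frac12$ and multiply by $x^k$. By (2), this mixture has symbol $x^\gamma$. Its cost is
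$$\tfrac12+2\pi^2\sum_jj^2a_j+\sum_kkb_k\le C.\qquad∎$$

*Proof of Lemma 4.4.* Write $u=1-x$ and $\phi(u)=(1-u)^\gamma e^{u/2}$. The cosine coefficients of $\phi$ are positive by convexity, but they decay only like $j^{-2}$. We subtract integer powers of $x$ to remove this leading term while keeping the coefficients nonnegative.

We use the following identity. If $f\in C^2[0,1]$ and $f'(1)=0$, then for integers $j\ge1$, two integrations by parts give
$$\int_0^1f(u)\cos(\pi ju)\,du=\frac1{\pi^2j^2}\int_0^1f''(u)\big(1-\cos(\pi ju)\big)\,du.\tag{3}$$

**Step 1: The coefficients of $\phi$.** Put $s=\gamma-\frac12$. Then $\phi'(0)=-s$, $\phi'(1)=0$, and
$$\phi''(u)=x^{\gamma-2}q(x),\qquad q(x)=e^{(1-x)/2}\big((\gamma-x/2)^2-\gamma\big).$$
On $[0,1]$ we have $0<q\le e^{1/2}\gamma(\gamma-1)<4s$. Hence $h=\phi''/s$ is a probability density bounded by $4$. Define
$$\chi_j=\int_0^1h(u)\cos(\pi ju)\,du\qquad(j\ge1).$$
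The set where $\cos(\pi ju)>\cos(\pi/8)$ has length $1/8$, so its mass under $h$ is at most $1/2$. Therefore
$$\chi_j\le1-\tfrac12\big(1-\cos(\pi/8)\big)\le\tfrac{29}{30}.\tag{4}$$

Next we bound the decay of $\chi_j$. Integrating by parts in $x$ gives
$$s|\chi_j|=\frac1{\pi j}\left|\int_0^1\Big[(\gamma-2)q(0)x^{\gamma-3}+x^{\gamma-2}q_1(x)\Big]\sin(\pi jx)\,dx\right|,$$
where $q_1(x)=(\gamma-2)(q(x)-q(0))/x+q'(x)$.

The function $x^{\gamma-2}q_1(x)$ has supremum and total variation at most $C$. Its integral against $\sin(\pi jx)$ is thus at most $C/j$ in absolute value. Since $x^{\gamma-3}$ is decreasing, its integral against $\sin(\pi jx)$ is an alternating sum, bounded by the first term:
$$\int_0^{1/j}x^{\gamma-3}\sin(\pi jx)\,dx\le\pi j^{2-\gamma}.$$
It follows that
$$|\chi_j|\le\xi_j:=C\big((\gamma-2)j^{1-\gamma}+j^{-2}\big).\tag{5}$$
The sequence $\xi_j$ is decreasing. Its sum is at most an absolute constant, because $(\gamma-2)\sum_jj^{1-\gamma}\le\gamma-1$.

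**Step 2: The coefficients of integer powers.** For $k\ge4$, let
$$h_k(u)=(k-1)(1-u)^{k-2},\qquad\chi_{j,k}=\int_0^1h_k(u)\cos(\pi ju)\,du.$$
These numbers have three properties.

- We have $\chi_{j,k}\ge0$, by (3) applied to the convex function $h_k$.
- If $k\ge18j$, then $\chi_{j,k}\ge1-\pi^2j^2/k^2\ge\frac{29}{30}$. This uses $\cos v\ge1-v^2/2$ and the second moment $2/(k(k+1))$ of the density $h_k$.
- We have $\sum_{j\ge1}\chi_{j,k}=(k-2)/2$, by evaluating the absolutely convergent cosine series of $h_k$ at $0$.

**Step 3: Subtraction.** Let $J$ be a random positive integer with
$$\Pr[J\ge j]=\min\{1,\tfrac{30}{29}\xi_j\}\qquad(j\ge2),$$
and put $K=18J$. Then $\mathbb EK\le C$. By Step 2, (4) and (5),
$$\mathbb E\chi_{j,K}\ge\tfrac{29}{30}\Pr[J\ge j]\ge\chi_j\qquad(j\ge1).\tag{6}$$

Set $b_k=s\Pr[K=k]/k$, so that $\sum_kkb_k=s$. Let $a_j$ be the cosine coefficients of the continuous function $\phi(u)-\sum_kb_k(1-u)^k$ on $[0,1]$. The second derivative of $(1-u)^k/k$ is $h_k$. Hence (3) and (6) give
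$$a_j=\frac{2s}{\pi^2j^2}\big(\mathbb E\chi_{j,K}-\chi_j\big)\ge0\qquad(j\ge1).$$
The constant coefficient satisfies $a_0\ge\frac1{\gamma+1}-\frac{s}{18\cdot19}>0$. Moreover,
$$\sum_jj^2a_j\le\frac{2s}{\pi^2}\Big(\frac{\mathbb EK}2+\sum_j\xi_j\Big)\le C.$$
The cosine series therefore converges absolutely, which proves (2). Setting $x=1$ shows that the weights sum to $1$. ∎

### 4.3 Unbiased estimators in dimension $d$

**Theorem 4.5.** *Fix $\alpha>1$ and $r\in(1,\infty]$ with $\kappa=(\alpha-1)r'\ne2$. Then $\mathrm F_\alpha(\rho)$ has an $(r,C)$-estimator of cost at most $C\max\{1,d^{2-\kappa}\}$.*

We need one lemma for large eigenvalues and one for small eigenvalues.

**Lemma 4.6.** *For each $g\in C_c^\infty(\mathbb R)$, there is a constant $C_g$ such that $g(sx)/C_g$ is a symbol of cost $s^2$ for every $s\ge1$.*

**Lemma 4.7.** *For every real $\tau$, the functional $\operatorname{tr}\cos(\tau\sqrt\rho)$ has an $(\infty,Cd)$-estimator of cost $d\tau^2$.*

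*Proof of Theorem 4.5.* Fix a smooth function $\eta$ on $[0,\infty)$ that equals $1$ on $[0,1]$ and vanishes on $[2,\infty)$. Put
$$g_\gamma(x)=x^\gamma\big(\eta(x)-\eta(2x)\big),\qquad f(x)=x^\alpha\eta(x),\qquad J=\lceil\log_2d\rceil.$$
Each $g_\gamma$ is smooth and supported in $[1/2,2]$. Telescoping gives, on $[0,1]$,
$$x^\alpha=\sum_{j=0}^{J-1}2^{-j(\alpha-1)}\,x\,g_{\alpha-1}(2^jx)+2^{-J\alpha}f(2^Jx).\tag{7}$$
Index the last term by $j=J$. We claim that the trace of the $j$-th term at $\rho$ has an unbiased estimator $X_j$ with
$$|X_j|\le C2^{-j(\alpha-1)}\quad\text{and cost at most }C4^j.\tag{8}$$
For $j<J$, this follows from Lemmas 4.6 and 4.2(b), with probe $\rho$.

For $j=J$, write $f(y^2)=\int\varphi(\tau)\cos(\tau y)\,d\tau$. We have $f(y^2)=\sum_{i\ge0}4^{-i\alpha}\tilde g(2^iy)$, where $\tilde g(y)=|y|^{2\alpha}(\eta(y^2)-\eta(4y^2))$ is smooth and compactly supported. Consequently,
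$$\int(1+\tau^2)|\varphi(\tau)|\,d\tau\le C\sum_{i\ge0}4^{i(1-\alpha)}<\infty.$$
Sample $\tau$ with density proportional to $|\varphi|$, and apply Lemma 4.7 with parameter $2^{J/2}\tau$. After rescaling, this gives an estimator bounded by $Cd2^{-J\alpha}$, of cost at most $Cd2^J$. Since $d\le2^J$, the claim (8) follows.

Fix $0<\delta<\min\{\kappa,|2-\kappa|\}$. Choose $j\in\{0,\dots,J\}$ with probability
$$\pi_j\propto2^{-j\kappa+\delta\min\{j,J-j\}},$$
and output $X=X_j/\pi_j$. This is unbiased, and the normalizing constant of $(\pi_j)$ lies in $[1,C]$. If $r=\infty$, then $|X|\le C$. If $r<\infty$, then $\kappa(r-1)=(\alpha-1)r$ gives
$$\mathbb E|X|^r\le C\sum_j2^{-(r-1)\delta\min\{j,J-j\}}\le C.$$
Finally, the cost is at most $C\sum_j\pi_j4^j\le C\max\{1,2^{J(2-\kappa)}\}$. ∎

*Proof of Lemma 4.6.* The functions $G_s(y)=g(y)e^{1-y/s}$ have a common compact support, and each of their derivatives is bounded uniformly in $s\ge1$. Hence $G_s(y)=\int\widehat G_s(t)e^{ity}\,dt$ with $\int(1+t^2)|\widehat G_s(t)|\,dt\le C_g$. Now
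$$g(sx)=\int\widehat G_s(t)\,e^{ist}\,e^{-(1+ist)(1-x)}\,dt.$$
Sample $t$ with subprobability density $|\widehat G_s|/C_g$. Apply the phase of $\widehat G_s(t)e^{ist}$ and use Lemma 4.2(a), which costs $1+s^2t^2$. With the remaining probability, use the symbol $0$. ∎

*Proof of Lemma 4.7.* We first obtain a Gaussian observation, by measuring after random purification as in [PSTW25]. Draw $n\sim\mathrm{Poisson}(\theta)$ with $\theta=d\tau^2$, and apply Fact 3.2 to $n$ copies. Let $\mathsf g$ be the standard complex Gaussian measure on $\mathbb C^{d\times d}$. Measure with $|Y\rangle\langle Y|^{\otimes n}\,\mathsf g(dY)/n!$, which resolves the identity on the symmetric subspace.

Given $\Psi=\Psi_U$, the density of $Y$ with respect to $\mathsf g$ is
$$e^{-\theta}\sum_{n\ge0}\frac{\theta^n|\langle Y,\Psi\rangle|^{2n}}{(n!)^2}=\mathbb E_\zeta\exp\big(2\sqrt\theta\operatorname{Re}\langle Y,\zeta\Psi\rangle-\theta\big),$$
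where $\zeta$ is a uniform phase. Thus $Y$ is distributed as $Y_0+G$, where $Y_0Y_0^\dagger=\theta\rho$ and $G$ is an independent standard complex Gaussian matrix.

We now cancel $G$ by adding imaginary noise, a device from [Ste89]. With $W$ another standard complex Gaussian matrix, define
$$H(Y)=\begin{pmatrix}0&Y\\Y^\dagger&0\end{pmatrix},\qquad E(Y)=\mathbb E_W\exp\!\Big(\tfrac{i}{\sqrt d}\big(H(Y)+iH(W)\big)\Big).$$
For Hermitian $A$ and $A'$, the Lie product formula gives $\|e^{iA+A'}\|\le e^{\|A'\|}$. Hence $\|E(Y)\|\le\mathbb E\,e^{\|W\|/\sqrt d}\le C$, by the standard tail bound for the norm of a Gaussian matrix.

The matrix $H(G)+iH(W)$ is a linear combination of fixed matrices with independent circular complex Gaussian coefficients. Its law is therefore invariant under multiplication by a phase. The mean value property of entire functions gives
$$\mathbb E_G\,E(Y_0+G)=\exp\big(iH(Y_0)/\sqrt d\big).$$
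The upper left block of this matrix is $\cos(\sqrt{\theta\rho/d})=\cos(\tau\sqrt\rho)$. We output the real part of the trace of the upper left block of $E(Y)$. ∎

### 4.4 Classical distributions and two states

**Proposition 4.8.** *For $\alpha>1$, a bit with mean $\mathrm F_\alpha(P)$ can be generated from at most $\lfloor\alpha\rfloor+\mathrm F_{\alpha-1}(P)$ samples on average. This is at most $\alpha+1$ for $\alpha\ge2$, and at most $1+S^{2-\alpha}$ for $\alpha<2$.*

*Proof.* Draw $\lfloor\alpha\rfloor$ samples, and output $0$ unless they all equal one symbol $i$. Put $a=\alpha-\lfloor\alpha\rfloor$. If $a=0$, output $1$.

Otherwise run the factory of [Men19]. At stage $k=1,2,\dots$, draw a sample and output $1$ if it equals $i$. If it does not, output $0$ with probability $a/k$, and otherwise continue. The expected number of stages is
$$\sum_{k\ge0}(1-p_i)^k\prod_{l=1}^k(1-a/l)=p_i^{a-1}.$$
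So the output is $1$ with probability $p_i^a$. Summing over $i$ with weights $p_i^{\lfloor\alpha\rfloor}$ proves both claims. ∎

**Proposition 4.9.** *If $\alpha,\beta\in\{1\}\cup[2,\infty)$, then $\operatorname{tr}(\rho^\alpha\sigma^\beta)$ has dimension-free bounded unbiased estimators.*

*Proof.* Suppose first that $\beta$ is an integer. Use the probe $\sigma$, apply the symbol $x^{\beta-1}$ with copies of $\sigma$, and apply the symbol $x^\alpha$ of Proposition 4.3 with copies of $\rho$. The case of integer $\alpha$ is symmetric.

Otherwise $\alpha,\beta>2$. With $g_\gamma$ as in Section 4.3,
$$\operatorname{tr}(\rho^\alpha\sigma^\beta)=\sum_{j,k\ge0}2^{-j\alpha-k\beta}\operatorname{tr}\big(g_\alpha(2^j\rho)\,g_\beta(2^k\sigma)\big).$$
For $j\le k$, write $g_\alpha(2^j\rho)=2^jg_{\alpha-1}(2^j\rho)\rho$ and use the probe $\rho$. Two applications of Lemma 4.6 give an unbiased estimator of the $(j,k)$ term, bounded by $C2^{-j(\alpha-1)-k\beta}$ and of cost at most $C4^k$. For $j>k$, exchange the two states.

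Choose $(j,k)$ with probability proportional to these bounds, and divide the estimate by that probability. The output is bounded and unbiased. The cost is finite because $\sum_{j\le k}2^{-j(\alpha-1)-k\beta}4^k$ and its symmetric counterpart converge. ∎

## 5 Lower Bounds

**Theorem 5.1.** *Fix a non-integer $\alpha>1$ and $r\in(1,\infty]$. For all sufficiently large $d$ and all $1\le B\le d^2$, every $(r,B)$-estimator of $\mathrm F_\alpha(\rho)$ has cost at least*
$$c\,\frac{d^2}{\log^4d}\Big(\frac{d^{1-\alpha}}B\Big)^{r'}.$$
*If the estimator is required to work only on diagonal states, the bound holds with $d/\log d$ in place of $d^2/\log^4d$.*

### 5.1 The hard ensembles

The first lemma supplies two distributions of eigenvalues.

**Lemma 5.2.** *Fix a non-integer $\alpha>1$. For every integer $K\ge\alpha$, there are probability measures $\nu,\nu'$ on $[0,K^2]$ with the same first $K$ moments, whose common mean lies in $[c,C]$, and such that*
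$$\Big|\int t^\alpha\,d(\nu-\nu')\Big|\ge c.$$

The second lemma hides one eigenvalue inside a flat block.

**Lemma 5.3.** *Let $b,K\ge1$ be integers and $0<y\le\frac14\max\{b,K/3\}$. Consider the matrix*
$$A=yI_b+(x-y)|\psi\rangle\langle\psi|,$$
*where $\psi\in\mathbb C^b$ is a Haar-random unit vector and $x\in[0,2y]$ is independent of $\psi$. If two laws for $x$ have the same first $K$ moments, the corresponding states $\mathbb E\,\mathcal P(A)$ are at trace distance at most $2^{-K}$.*

*Proof of Theorem 5.1.* Let $L$ be the cost of the estimator, and put $K=\lceil((\alpha+1)r'+2)\log_2d\rceil$.

**Step 1: The ensembles.** In the quantum case, take $b=\lfloor d/K^2\rfloor$, $y=b/4$, and a Haar-random unitary $U$ on $\mathbb C^d$. In the diagonal case, take $b=1$, $y=K/12$ and $U=I$. Put $m=d-b+1\ge d/2$.

Draw $t_1,\dots,t_m$ independently, all from $\nu$ or all from $\nu'$. Define
$$D=\tfrac{K^2}2I_{b-1}\oplus\operatorname{diag}(t_1,\dots,t_m),\qquad A=\frac{2y}{K^2}\,UDU^\dagger,\qquad\rho=\frac{A}{\operatorname{tr}A}.$$
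If $A=0$, let $\rho$ be any diagonal state. We write $\mathbb E$ and $\mathbb E'$ for expectations under the two ensembles.

**Step 2: The values of $\mathrm F_\alpha$ differ.** The trace $T=\operatorname{tr}D$ has the same mean $\bar T\asymp d$ in both ensembles. By Hoeffding's inequality, $|T-\bar T|\le d^{2/3}$ except with probability $d^{-\omega(1)}$. On this event, $\operatorname{tr}D^\alpha\le dK^{2\alpha}$ gives
$$\mathrm F_\alpha(\rho)=\frac{\operatorname{tr}D^\alpha}{\bar T^\alpha}+O\big(d^{1-\alpha}K^{2\alpha}d^{-1/3}\big).$$
By Lemma 5.2, the two means of $\operatorname{tr}D^\alpha$ differ by at least $cm$. Hence
$$|\mathbb E\,\mathrm F_\alpha(\rho)-\mathbb E'\,\mathrm F_\alpha(\rho)|\ge c\,d^{1-\alpha}.\tag{9}$$

**Step 3: The Poissonized states are close.** Change the law of the $t_i$ from $\nu$ to $\nu'$ one index at a time. When changing $t_i$, condition on all the other $t_l$.

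The coordinate of $t_i$ and the first $b-1$ coordinates form a block of dimension $b$. By invariance of the Haar measure, we may rotate this block by an independent Haar-random unitary without changing the law of $A$. For $b=1$, no rotation is needed. The block then has the form in Lemma 5.3, with $x=2yt_i/K^2$.

By Fact 3.1, the two consecutive hybrid states are images, under one channel, of the two states in that lemma. Summing over $i$ gives
$$\tfrac12\big\|\mathbb E\,\mathcal P(A)-\mathbb E'\,\mathcal P(A)\big\|_1\le d\,2^{-K}.\tag{10}$$

**Step 4: Truncating the estimator.** The state $\mathcal P(A)$ supplies $M\sim\mathrm{Poisson}(\operatorname{tr}A)$ copies of $\rho$. Run the estimator on them, and output $0$ if it requests more. The result is $\widetilde X=X\,\mathbf 1[N\le M]$, where $X$ and $N$ refer to a run with an unlimited supply.

Put $n=y\bar T/K^2$, which is half the mean of $\operatorname{tr}A$. Then $n\asymp d^2/\log^4d$ in the quantum case, and $n\asymp d/\log d$ in the diagonal case. Concentration of $T$ and the Poisson tail bound give $\Pr[M<n]=d^{-\omega(1)}$. By Markov's inequality,
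$$\Pr[N>M]\le L/n+d^{-\omega(1)}.$$
Hölder's inequality now gives, in each ensemble,
$$|\mathbb E\widetilde X-\mathbb E\,\mathrm F_\alpha(\rho)|\le B\big(L/n+d^{-\omega(1)}\big)^{1/r'}.\tag{11}$$

By (10), the two laws of $\widetilde X$ can be coupled to disagree with probability at most $d2^{-K}$. Both have $L_r$ norm at most $B$. Hölder's inequality, $B\le d^2$ and the choice of $K$ give
$$|\mathbb E\widetilde X-\mathbb E'\widetilde X|\le2B(d2^{-K})^{1/r'}=o(d^{1-\alpha}).\tag{12}$$
Combining (9), (11) and (12) yields $B(L/n)^{1/r'}\ge cd^{1-\alpha}$, which proves the theorem. ∎

It remains to prove the two lemmas.

*Proof of Lemma 5.2.* Let $T_K$ be the Chebyshev polynomial, and define
$$Q(z)=T_K(1+2z/K^2),\qquad R(z)=\frac1{z\,(z+\frac1{16})(z+\frac18)\,Q(z)}.$$
The zeros of $Q$ are the points $-v_j$, where
$$v_j=K^2\sin^2\frac{(2j-1)\pi}{4K}\ge\frac{(2j-1)^2}4\qquad(1\le j\le K).$$
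All poles of $R$ are simple. Thus $R(z)=\int\frac{d\mu(t)}{z+t}$ for a signed measure $\mu$ on $\{0,\frac1{16},\frac18,v_1,\dots,v_K\}$. Since $R(z)=O(z^{-K-3})$ at infinity, $\mu$ annihilates all polynomials of degree at most $K+1$.

We bound the masses of $\mu$. For $0\le t\le\frac18$, Markov's inequality $|T_K'|\le K^2$ gives $\frac34\le Q(-t)\le1$. The masses at the first three points therefore have absolute values in $[c,C]$. Also,
$$|Q'(-v_j)|=\frac2{K\sin\frac{(2j-1)\pi}{2K}}\ge v_j^{-1/2},$$
so $|\mu(\{v_j\})|\le4v_j^{-5/2}\le Cj^{-5}$. It follows that both $\int d|\mu|$ and $\int t\,d|\mu|$ lie in $[c,C]$.

Put $k=\lfloor\alpha\rfloor$. For $t\ge0$,
$$t^\alpha=\frac{|\sin\pi\alpha|}\pi\int_0^\infty z^{\alpha-k-1}\frac{t^{k+1}}{z+t}\,dz.$$
The vanishing moments give $\int\frac{t^{k+1}}{z+t}\,d\mu(t)=(-z)^{k+1}R(z)$. Hence
$$\Big|\int t^\alpha\,d\mu\Big|=\frac{|\sin\pi\alpha|}\pi\int_0^\infty z^\alpha R(z)\,dz\ge c.$$
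The last step uses $1\le Q(z)\le\cosh(2\sqrt z)$ for $z\ge0$. Take $\nu$ and $\nu'$ to be the normalized positive and negative parts of $\mu$. ∎

*Proof of Lemma 5.3.* Let $\omega$ be the difference of the two laws, and let $\Delta$ be the difference of the two states. Put $\Sigma=\mathcal P(yI_b)$. The Cauchy–Schwarz inequality gives $\|\Delta\|_1^2\le\operatorname{tr}(\Delta\Sigma^{-1}\Delta)$.

For matrices $A$ and $A'$ with parameters $(x,\psi)$ and $(x',\psi')$, summing over the number of copies gives
$$\operatorname{tr}\big[\mathcal P(A)\Sigma^{-1}\mathcal P(A')\big]=\exp\frac{\operatorname{tr}[(A-yI)(A'-yI)]}y=\exp\frac{(x-y)(x'-y)|\langle\psi|\psi'\rangle|^2}y.$$
Independent Haar-random vectors satisfy $\mathbb E|\langle\psi|\psi'\rangle|^{2j}=j!/(b)_j$, where $(b)_j=b(b+1)\cdots(b+j-1)$. Expanding the exponential, we obtain
$$\|\Delta\|_1^2\le\sum_{j\ge0}\frac{\big(\int(x-y)^j\,d\omega(x)\big)^2}{y^j\,(b)_j}\le4\sum_{j>K}\frac{y^j}{(b)_j}.$$
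For $j>K$, we have $(b)_j\ge\max\{b^j,j!\}\ge(4y)^j$. Thus $\|\Delta\|_1^2\le\frac43\,4^{-K}$, and $\frac12\|\Delta\|_1\le2^{-K}$. ∎

### 5.2 Dependence on the order

**Proposition 5.4.** *For $\alpha>1$ and $d\ge2$, every SWAP test of order $\alpha$ has cost at least $\alpha/2$.*

*Proof.* Let $L$ be the cost. On the pure state $|0\rangle\langle0|$, the test returns $+1$ almost surely.

Now supply copies that are independently $|1\rangle$ with probability $\varepsilon$ and $|0\rangle$ otherwise. The test can return $-1$ only after receiving a copy of $|1\rangle$. Until that happens, it behaves as it does on the pure state. Summing over the position of the first such copy gives
$$\frac{1-(1-\varepsilon)^\alpha-\varepsilon^\alpha}2=\Pr[X=-1]\le\varepsilon\sum_{i\ge1}\Pr\nolimits_{|0\rangle}[N\ge i]\le\varepsilon L.$$
Divide by $\varepsilon$ and let $\varepsilon\to0$. ∎
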